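# Reconstruction of Generic Block-Oriented Systems from Linear Approximations: a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many block-oriented systems share the same linearizations at all setpoints near a nominal one. The models have one input, one output, $N$ states and $n$ unknown scalar analytic nonlinearities, with no delay-free link between nonlinear blocks. We assume a generic linear part and a richness condition on the nonlinearities, which generic polynomials of high enough degree satisfy. For $2\le n\le 2N$, exactly two systems of at most this size fit the linearized transfer functions: the true system, and a mirror system with reversed signal flow. One further output sample separates them, and no model with fewer nonlinear blocks fits, whatever its order. For $n\ge 2N+1$ a continuum of systems fits, and for $n=1$ at most $\binom{2N}{N}$ do.

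## 1. Introduction

Linear approximations are a common starting point for the identification of block-oriented models (Schoukens and Tiels, 2017). Schoukens *et al.* (2015) showed that the motion of the linearized poles and zeros under setpoint changes can exclude candidate structures. They stress that their conditions are necessary only.

This paper starts from the same experiment and asks how much it leaves undecided. *If the linearized transfer function is known at every setpoint, how many different block-oriented systems can have produced it?*

Earlier work gives little reason to expect a small number. Wang and Rugh (1987) study which families of linear systems occur as linearizations. Leith and Leithead (2002) point out that the transfer functions alone do not determine a general nonlinear system, and obtain uniqueness by augmenting them. Parameter-varying models with equal frozen transfer functions can also behave differently (Alkhoury *et al.*, 2017). The uniqueness theorem of Albertini and Sontag (1993) for recurrent networks uses the whole input-output map. The closest work is that of Vanbeylen (2013), who initializes a linear fractional representation (LFR) with one nonlinearity from two frequency responses. We know of no earlier count for several nonlinearities.

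We show that for a generic LFR with $N$ states and $2\le n\le2N$ sufficiently rich nonlinearities, the answer is two. Neither the nonlinear functions nor their internal setpoints are assumed known. The idea is that the observed transfer functions determine an algebraic variety. Through a general point of this variety pass exactly $n$ classical root loci, one for each nonlinear block.

The analysis is local and uses exact data. Noise and numerical algorithms are not considered.

Section 2 introduces the models and their mirrors, and Section 3 studies the root loci. Section 4 contains the reconstruction and the count, which Section 5 illustrates.

## 2. Class of block-oriented models

### 2.1 Models and their linearizations

**Definition 1.** *Model with $N$ states and $n$ blocks*

A model is given by

$$
\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}=S\begin{bmatrix}x(t)\\ u(t)\end{bmatrix}+\sum_{i=1}^n b_iw_i(t),\qquad w_i=f_i(v_i),\qquad v_i=c_i^T\begin{bmatrix}x\\ u\end{bmatrix},
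$$

with $x\in\mathbb R^N$, scalar $u$ and $y$, vectors $b_i,c_i\in\mathbb R^{N+1}$, and $S=\begin{bmatrix}A&B\\ C&D\end{bmatrix}$ with $\det(I-A)\ne0$. The $f_i$ are real analytic near $0$, and $f_i(0)=f_i'(0)=0$. We call $(S,b_i,c_i)$ the *linear part*.

Two models describe the same *system* if, for every $t$, their zero-state responses $y(t)$ agree for all sufficiently small $u(0),\dots,u(t)$. □

This is the usual LFR without feedthrough from $w$ to $v$ (Schoukens and Tóth, 2020), with scalar blocks. The normalization of $f_i$ means that signals are measured from a nominal equilibrium and that the nominal slopes are absorbed in $S$. For the true system we take $N,n\ge1$.

The transfer matrix from $(u,w)$ to $(y,v)$, indexed by $0,\dots,n$, is written

$$
M(z)=\begin{bmatrix}G_0(z)&p(z)^T\\ q(z)&H(z)\end{bmatrix},\qquad H(\infty)=0 .
$$

The system depends only on $M$ and the $f_i$. *Rescaling* a block means multiplying $v_i$ and $w_i$ by nonzero constants and adapting $f_i$, which leaves the system unchanged. *Degree* of a transfer function means McMillan degree. *Generic* means outside a proper algebraic subset of the parameters.

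Put $a(z)=\det(zI-A)$, so that $P=aM$ is a polynomial matrix. Observability and controllability give the following fact.

**(F)** If $G_0$ has degree $N$, then $b_i\mapsto ap_i$ and $c_i\mapsto aq_i$ are linear bijections onto the polynomials of degree at most $N$.

Replacing each $f_i$ by a gain $\gamma_i$ gives the system matrix $S(\gamma)=S+\sum_i\gamma_ib_ic_i^T$. Its transfer function is

$$
G(z,\gamma)=G_0+p^T\Gamma(I-H\Gamma)^{-1}q,\qquad \Gamma=\operatorname{diag}(\gamma).\tag{1}
$$

**Definition 2.** *Gain curve and linearization family*

For a setpoint $\bar u$ near $0$, let $v(\bar u)$ be the analytic solution, with $v(0)=0$, of the equilibrium equations

$$
v=q(1)\bar u+H(1)w,\qquad w_i=f_i(v_i).\tag{2}
$$

The *gain curve* is $\gamma_i(\bar u)=f_i'(v_i(\bar u))$. The *linearization family* is $G_\varepsilon(z,\bar u)=G(z,\gamma(\bar u))$, for $\bar u$ near $0$. □

At a stable equilibrium, $G_\varepsilon$ is the $\varepsilon$- or $\delta$-linearization of Schoukens *et al.* (2015).

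### 2.2 The mirror of a model

**Lemma 3.** *Prescribing the gain curve*

If all $q_i(1)\neq0$, then every real analytic curve $\gamma(\bar u)$ with $\gamma(0)=0$ is the gain curve of exactly one tuple of germs $f_1,\dots,f_n$.

*Proof:* Differentiating (2) gives

$$
v'=(I-H(1)\Gamma)^{-1}q(1),\qquad w'=\Gamma v'.
$$

Together with $v(0)=w(0)=0$, these equations determine $v$ and $w$. Since $v_i'(0)=q_i(1)\ne0$, they determine $f_i=w_i\circ v_i^{-1}$. Conversely, for any $\gamma$ the same formulas define functions that satisfy (2) and $f_i'(v_i)=\gamma_i$. □

**Definition 4.** *Mirror model*

Let $\Sigma$ be a model with all $p_i(1),q_i(1)\ne0$. Its *mirror* $\Sigma^*$ is the model with linear part $(S^T,c_i,b_i)$ and the same gain curve. □

The mirror has transfer matrix $M^T$ and linearized system matrices $S(\gamma)^T$. It therefore has the same linearization family and the same stable setpoints. This is the classical reversal of a signal flow graph, with the nonlinearities recomputed by Lemma 3. The mirror of a Wiener model is a Hammerstein model.

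To tell systems apart we use the curvature of the first output sample. Since $\gamma_i'(0)=f_i''(0)q_i(1)$, it equals

$$
\kappa=\frac{d^2y(0)}{du(0)^2}\Big|_{u(0)=0}=\sum_i\gamma_i'(0)\,\frac{p_i(\infty)q_i(\infty)^2}{q_i(1)} .\tag{3}
$$

For a model and its mirror this gives

$$
\kappa-\kappa^*=\omega^T\gamma'(0),\qquad \omega_i=p_i(\infty)q_i(\infty)\left(\frac{q_i(\infty)}{q_i(1)}-\frac{p_i(\infty)}{p_i(1)}\right).\tag{4}
$$

## 3. Root loci of the linearizations

For a complex $(N+1)\times(N+1)$ matrix $W$, let $\Phi(W)\in\mathbb C^{2N+1}$ list the non-leading coefficients of the characteristic polynomials of $W$ and of its leading $N\times N$ block. Put $\varphi(\gamma)=\Phi(S(\gamma))$.

The identity $\det(zI-S)=a(z)(z-G_0(z))$, applied to $S(\gamma)$, shows what $\varphi(\gamma)$ represents. Up to an affine change of coordinates, it lists the monic denominator and the numerator of $G(z,\gamma)$, before cancellations. Along a straight line in these coordinates, poles and zeros follow classical root loci with a common gain.

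**Definition 5.** *Root-locus curve*

A *root-locus curve* is an irreducible algebraic curve in $\mathbb C^n$ that $\varphi$ maps into a straight line. □

A determinant is affine in every rank-one direction. Hence every *coordinate line*, along which only one gain varies, is a root-locus curve.

**Definition 6.** *Regular linear part*

A linear part is *regular* if the following conditions hold.

- **(R1)** All $p_i$ and $q_i$ are nonzero at $z=1$ and at $z=\infty$, and the vector $\omega$ is nonzero.
- **(R2)** The off-diagonal entries of $P$ are nonzero, and any two in the same row or column are coprime. If $n\ge3$, no $2\times2$ minor of $M$ vanishes identically.
- **(R3)** There is a Zariski-open set $U\subset\mathbb C^n$ containing $0$ with three properties. For each $\gamma\in U$, the function $G(\cdot,\gamma)$ has degree $N$, no other gain vector gives the same function, and the only root-locus curves through $\gamma$ are the $n$ coordinate lines. □

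**Theorem 7.** *One root locus per nonlinear block*

If $n\le 2N$, a generic linear part is regular.

*Proof:* See Appendix 1. □

*Discussion:* The gains are not measured, so a competing model could describe the same transfer functions with gains that are nonlinear functions of the true ones. Condition (R3) prevents this, because the individual gain directions can be recognized from the transfer functions. Theorem 7 reaches $n=2N$, where these transfer functions fill a hypersurface of $\mathbb C^{2N+1}$.

## 4. Reconstruction of block-oriented systems

### 4.1 The linear part

A tilde marks the quantities of a competing model. No genericity is required of the competitor.

**Theorem 8.** *Reconstruction from finitely many setpoints*

Let $\Sigma$ have a regular linear part, and put $K=(2N+2)((n+1)^2+1)+1$. There is a nonzero polynomial $\Psi$ in $nK$ variables, depending only on the linear part, with the following property.

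Suppose that $\Psi(\gamma(\bar u_1),\dots,\gamma(\bar u_K))\ne0$. Let $\tilde\Sigma$ be a model of any order $\tilde N$, with $\tilde n\le n$ blocks, that has the same linearizations as $\Sigma$ at $0,\bar u_1,\dots,\bar u_K$. Then $\tilde n=n$. After renumbering and rescaling its blocks, $\tilde G(z,\gamma)=G(z,\gamma)$ identically, and

$$
\tilde M=\Lambda^{-1}M\Lambda\qquad\text{or}\qquad \tilde M=\Lambda^{-1}M^T\Lambda,\tag{5}
$$

where $\Lambda=\operatorname{diag}(1,\lambda_1(z),\dots,\lambda_n(z))$ is real rational. If $n\ge2$ and $\tilde N\le N+1$, one can take $\Lambda=I$.

*Proof:* See Appendix 2. □

### 4.2 Rich nonlinearities

One setpoint drives all $n$ gains, so we need a condition that keeps them from moving in a special way.

**Assumption 9.** *Rich nonlinearities*

i) The analytic function $\Psi(\gamma(\bar u_1),\dots,\gamma(\bar u_K))$ is not identically zero near the origin.

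ii) $\omega^T\gamma'(0)\neq0$. □

Part i) holds whenever the functions $\gamma_1,\dots,\gamma_n$ are algebraically independent, since a product of Zariski-dense sets is Zariski dense.

**Lemma 10.** *Polynomial nonlinearities*

For a regular linear part, generic polynomials $f_i$ of any fixed degree at least $K+1$ satisfy Assumption 9.

*Proof:* Fix distinct $\bar u_1,\dots,\bar u_K\in(0,1)$. When the coefficients of the $f_i$ are small, the equilibrium extends analytically over $[-1,1]$. To first order in the coefficients, $\gamma_i(\bar u_k)=f_i'(q_i(1)\bar u_k)$. By polynomial interpolation, the map from the coefficients to these $nK$ gains is a submersion at $0$. Its image thus contains a point where $\Psi\ne0$.

For the corresponding $f_i$, some Taylor coefficient at the origin of the function in i) is nonzero. By (2), this Taylor coefficient is a polynomial in the coefficients of the $f_i$, so it is generically nonzero. Part ii) is generic because $\gamma_i'(0)=f_i''(0)q_i(1)$ and $\omega\ne0$. □

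*Remark:* Part i) also holds for almost all tanh networks. Let $f_i(v)=\tanh(v+\beta_i)-\tanh\beta_i-\sigma_iv$, with $\sigma_i=1-\tanh^2\beta_i$. Suppose that $I+H(1)\operatorname{diag}(\sigma)$ is invertible and that the $q_i(1)$ are linearly independent over $\mathbb Q$.

Ax (1971) proved that $n$ power series without constant term, linearly independent over $\mathbb Q$, generate with their exponentials a field of transcendence degree at least $n$ over $\mathbb C(\bar u)$. Apply this to the series $2v_i(\bar u)$. By (2), the field is generated over $\mathbb C(\bar u)$ by the $\tau_i=\tanh(v_i+\beta_i)$. Hence the $\tau_i$ are algebraically independent, and so are the gains $1-\tau_i^2-\sigma_i$.

### 4.3 The number of compatible systems

**Theorem 11.** *Systems with a given linearization family*

Let $\Sigma$ have $N$ states and $n$ blocks. Call a system *compatible* if it has a model with at most $N$ states, at most $n$ blocks, and the same linearization family as $\Sigma$.

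1. Let $n=1$, let the linear part be generic, and let $\gamma'(0)\ne0$. The compatible systems correspond bijectively to the real monic divisors of degree $N$ of $a^2p_1q_1$. There are at most $\binom{2N}{N}$.
2. Let $2\le n\le2N$, let the linear part be regular, and let Assumption 9 hold. There are **exactly two** compatible systems, $\Sigma$ and $\Sigma^*$. This remains true if competitors may have $N+1$ states. With $N+2$ states there is a continuum.
3. Let $n\ge2N+1$, let $G_0$ have degree $N$, and let $\partial_{\bar u}G_\varepsilon(\cdot,0)\ne0$. There is a continuum of compatible systems, already among the models with $2N+1$ blocks.

*Proof:* In case 1, Assumption 9 i) is automatic, because $\gamma$ covers an interval. So in cases 1 and 2, Theorem 8 applies to every competitor, with arbitrarily small setpoints. It gives $G(\cdot,\tilde\gamma(\bar u))=G(\cdot,\gamma(\bar u))$. For small $\bar u$ we have $\gamma(\bar u)\in U$, and hence $\tilde\gamma=\gamma$.

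*Case 1.* By (5), $\tilde G_0=G_0$, $\tilde H=H$ and $\tilde p_1\tilde q_1=p_1q_1$. Since $G_0$ has degree $N$, also $\tilde a=a$. The polynomials $a\tilde p_1$ and $a\tilde q_1$ have degree at most $N$, and their product has degree $2N$. After rescaling, $Q=a\tilde q_1$ is therefore a monic divisor of degree $N$. By Lemma 3 it determines the system.

Conversely, each such $Q$ defines a proper matrix $\tilde M$ with $\det\tilde M=\det M$. All its minors have denominators dividing $a$, so it can be realized with $N$ states. Since $Q(1)\ne0$, Lemma 3 supplies the nonlinearity. By (3),

$$
\tilde\kappa=\gamma'(0)\,p_1(\infty)\,q_1(\infty)\,a(1)/Q(1).
$$

By (F), $a^2p_1q_1$ is a generic polynomial of degree $2N$. The products $Q(1)=\prod(1-\zeta)$ over different $N$-element subsets of its roots are then different. So the systems are distinct.

*Case 2.* For $\tilde N\le N+1$, Theorem 8 gives $\tilde M=M$ or $\tilde M=M^T$. By Lemma 3, the competitor describes $\Sigma$ or $\Sigma^*$. Both are compatible, and they differ by (4) and Assumption 9 ii).

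At least one of the two has $\kappa\ne0$. Put a biproper first-order filter $\lambda$ with $\lambda(1)=1$ in front of it, and put $1/\lambda$ behind it. This adds two states, preserves the linearization family, and multiplies $\kappa$ by $\lambda(\infty)$. Varying the filter gives a continuum.

*Case 3.* Keep $S$, and choose generic $\tilde b_i,\tilde c_i$ for $i=1,\dots,2N+1$. By (F), the products $a^2\tilde p_i\tilde q_i$ can be made equal to $1,z,\dots,z^{2N}$, so generically they are linearly independent. Since $\partial\tilde G/\partial\gamma_i=\tilde p_i\tilde q_i$ at $\gamma=0$, the derivative of $\tilde\varphi$ at $0$ is invertible.

As $\tilde\varphi(0)=\varphi(0)$, we can define $\tilde\gamma(\bar u)=\tilde\varphi^{-1}(\varphi(\gamma(\bar u)))$ near $0$. Lemma 3 turns this curve into a compatible model. The vector $\tilde\gamma'(0)$ is the unique solution of

$$
\sum_i\tilde\gamma_i'(0)\,\tilde p_i\tilde q_i=\partial_{\bar u}G_\varepsilon(\cdot,0).
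$$

It is nonzero, and $\tilde\kappa$ is a rational function of the $\tilde b_i,\tilde c_i$.

Choose $i$ with $\tilde\gamma_i'(0)\ne0$ and exchange $\tilde p_i$ with $\tilde q_i$, as (F) permits. This preserves $\tilde\gamma'(0)$ and changes $\tilde\kappa$ by $-\tilde\gamma_i'(0)\tilde\omega_i$. Generically every $\tilde\omega_i$ is nonzero. Hence $\tilde\kappa$ is not constant, and it takes a continuum of values. □

*Discussion:*

1) In case 2, one sweep of the setpoint determines the least possible number of blocks. Up to the mirror, and within the stated size, it also determines the linear dynamics and the nonlinear functions. No test on the linearizations can remove the mirror. The first sample of one sufficiently small step response does, by (4).

2) Case 1 is a form of the familiar allocation of zeros to the front and the back of a nonlinearity (Schoukens and Tiels, 2017; Vanbeylen, 2013), and is included for comparison. A second nonlinear block reduces this possibly exponential ambiguity to two.

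3) Regularity requires direct terms from $u$ to every block and from every block to $y$, and dynamic coupling between all blocks. Sparse structures such as parallel Wiener-Hammerstein models are not regular, and case 2 makes no claim about them.

## 5. Example

Take $N=1$ and $n=2$, which lies on the threshold. The model $\Sigma$ is

$$
x(t+1)=u+f_1(x+u)+f_2(x+3u),\qquad y=x+f_1(x+u)+2f_2(x+3u).
$$

Its mirror is

$$
x(t+1)=u+f_1^*(x+u)+f_2^*(x+2u),\qquad y=x+f_1^*(x+u)+3f_2^*(x+2u).
$$

Here $a=z$, $\omega=(0,\tfrac12)$, and

$$
P=\begin{bmatrix}1&1+z&1+2z\\ 1+z&1&1\\ 1+3z&1&1\end{bmatrix}.
$$

The diagonal entries of $S(\gamma)$ are $\gamma_1+\gamma_2$ and $\gamma_1+6\gamma_2$, and its determinant is $2\gamma_1\gamma_2-2\gamma_1-5\gamma_2-1$. So $\varphi$ is affinely equivalent to $(\gamma_1,\gamma_2,\gamma_1\gamma_2)$. This is a hyperbolic paraboloid, whose only lines are its two rulings. The linear part is therefore regular.

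Choose the algebraically independent gains $\gamma_1=1-e^{-\bar u}-\bar u$ and $\gamma_2=\bar u$. Lemma 3 defines the nonlinearities through $f_i'(v_i)=(f_i^*)'(v_i^*)=\gamma_i$, with

$$
v_1=2\bar ue^{\bar u},\qquad v_2=v_1+2\bar u,\qquad v_1^*=(1+\bar u)e^{\bar u}-1,\qquad v_2^*=v_1^*+\bar u .
$$

Both models have the linearization family

$$
G_\varepsilon(z,\bar u)=1-e^{-\bar u}+5\bar u+\frac{(2-e^{-\bar u}+\bar u)(2-e^{-\bar u}+2\bar u)}{z-1+e^{-\bar u}} .
$$

By Theorem 11, no third system with at most two blocks and at most two states has this family. To second order, the first output sample is $\tfrac94u(0)^2$ for $\Sigma$ and $2u(0)^2$ for $\Sigma^*$.

## 6. Conclusions

For a generic linear part and rich nonlinearities, the linearizations determine a block-oriented system of given size up to its mirror, provided that $2\le n\le2N$. Both limits are real: one block can leave exponentially many candidates, and $2N+1$ blocks leave a continuum. The proofs use elimination theory and give no estimate of the sensitivity to noise.

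## Appendix 1: Proof of Theorem 7

We work over $\mathbb C$. This suffices because the real parameters are Zariski dense. Put $m=N+1$ and $\mathcal N=\Phi^{-1}(0)$. Let $\mathcal M_r$ be the set of $m\times m$ matrices of rank $r$, of dimension $m^2-(m-r)^2$. Each component $\Phi_k$ is homogeneous of some degree $d_k\ge1$, and exactly two components have degree one.

**Step 1: for $1\le r\le N$, $\dim(\mathcal N\cap\mathcal M_r)\le\dim\mathcal M_r-2r$.**

Let $e$ be the last unit vector. By Cramer's rule, $V\in\mathcal N$ exactly when $V$ is nilpotent and $e^T(zI-V)^{-1}e=1/z$. The latter says that $e^TV^ke=0$ for all $k\ge1$.

Let $\mathcal T$ be the set of triples $(V,\alpha,\beta)$ such that $V$ is nilpotent of rank $r$, $\beta^T\alpha=1$, and $\beta^TV^k\alpha=0$ for all $k\geq1$. Changes of basis act transitively on the pairs with $\beta^T\alpha=1$. Therefore

$$
\dim\mathcal T=\dim(\mathcal N\cap\mathcal M_r)+2m-1 .
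$$

We count again, one Jordan type at a time. Suppose that $V^j\ne0=V^{j+1}$, and put $\mu_k=\dim\ker V^k-\dim\ker V^{k-1}$. Then $\mu_1=m-r$, and $\mu_2,\dots,\mu_{j+1}$ are positive with sum $r$. The similarity class of $V$ has dimension $m^2-\sum_k\mu_k^2$. Since $\mu_k^2\ge2\mu_k-1$, this is at most $\dim\mathcal M_r-2r+j$.

For $0\le i\le j$, the vectors $\alpha$ with $V^i\alpha\ne0=V^{i+1}\alpha$ form a set of dimension at most $m-j+i$. For each of them, $\beta$ satisfies $i+1$ independent linear equations, leaving dimension $m-i-1$. Adding the three dimensions gives $\dim\mathcal T\le\dim\mathcal M_r-2r+2m-1$, as required.

**Step 2: a subspace of dimension $2N+1$ that meets $\mathcal N$ only in $0$.**

Let $E_0$ be the space of Hankel matrices $(h_{k+l})_{k,l=0}^N$. For $1\le r\le N$, consider its subspace of codimension $2r$ on which $h_k=0$ for $k<r$ and for $k>2N-r$. Every nonzero member has rank greater than $r$. Indeed, if the first nonzero $h_k$ has $k\le N$, it gives a nonsingular anti-triangular leading block of size at least $r+1$. Otherwise the last nonzero $h_k$ gives such a trailing block. It follows that $\dim(E_0\cap\mathcal M_r)\le2r$.

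We use the following theorem of Kleiman (1974). If a connected algebraic group acts transitively on a variety $X$, a general translate of a subvariety $Y$ meets a subvariety $Y'$ in dimension at most $\dim Y+\dim Y'-\dim X$.

Apply it to $GL_m\times GL_m$ acting on $\mathcal M_r$. For general invertible $T_1,T_2$, the space $E=T_1E_0T_2$ meets each $\mathcal N\cap\mathcal M_r$, $1\le r\le N$, in a finite set. This set is invariant under scaling, so it is empty. As $\mathcal N$ contains no invertible matrix, $E\cap\mathcal N=\{0\}$.

**Step 3: three generic properties.**

If a subspace $L$ meets $\mathcal N$ only in $0$, then $\max_k|\Phi_k|$ has a positive lower bound on its unit sphere. By homogeneity, $V\mapsto\Phi(S+V)$ is then proper on $L$, locally uniformly in $S$ and $L$. In particular its fibres are finite. This argument is standard in inverse eigenvalue problems (Friedland, 1977).

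Let $Z$ be the cone on which all $\Phi_k$ with $d_k\ge2$ vanish. Consider the following properties of $S$ and $L=\operatorname{span}(b_ic_i^T)$, with the $b_ic_i^T$ linearly independent:

- (a) $L\cap\mathcal N=\{0\}$.
- (b) $\dim(L\cap Z)\le1$.
- (c) On $L$, the map $V\mapsto\Phi(S+V)$ has injective derivative at $0$ and takes the value $\Phi(S)$ only at $0$.

We construct one example. The map $\Phi|_E$ has finite fibres. So $\dim(E\cap Z)\le2$, and the derivative of $\Phi|_E$ is invertible at some $S\in E$. A general hyperplane $L\subset E$ contains no two-dimensional component of $E\cap Z$. It also misses the finitely many nonzero $V\in E$ with $\Phi(S+V)=\Phi(S)$. It therefore satisfies (a)–(c).

This hyperplane is spanned by $2N$ rank-one matrices. Indeed, a general hyperplane $\sum_k\ell_kh_k=0$ of $E_0$ contains the matrices $h_k=t^k$ for the $2N$ distinct roots $t$ of $\sum_k\ell_kt^k$, and these are independent by Vandermonde's determinant. Keeping $n$ of them preserves (a)–(c).

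Together the three properties are open in the Euclidean topology of the parameters. For (a) this follows from compactness, and for (b) from semicontinuity of dimension in projective families. For (c) it follows from uniform properness and local injectivity. They also define a constructible set. Hence they hold generically.

**Step 4: two further generic properties.**

- (d) The only rank-one matrices in $L$ are multiples of the $b_ic_i^T$.
- (e) If $V\in L$ has rank at least two, then $\Phi(S+tV)$ is not affine in $t$.

For (d), take the $b_i$ and the $c_i$ in general position. By Sylvester's inequality, a combination with $k$ nonzero coefficients has rank at least $2\min(k,m)-k$. This is at least two for $2\le k\le2N$.

For (e), note that $\Phi(S+tV)$ can be affine only if $V\in Z$. By (b), the cone $L\cap Z$ consists of finitely many lines. For each of them, $\det(S+tV)$ has degree $\operatorname{rank}V$ for generic $S$. So for every $L$ satisfying (b), property (e) holds for generic $S$. Being constructible, it holds generically.

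**Step 5: the root-locus curves.**

Assume (a)–(e). Let $\mathcal C$ be a root-locus curve through $0$, with image in the line $\ell$. By (a), $\varphi$ maps $\mathcal C$ properly onto $\ell$. By (c) and properness, points near $\varphi(0)$ have at most one preimage. So $\varphi|_{\mathcal C}$ has a rational inverse $t\mapsto\gamma(t)$, where $t$ is an affine coordinate on $\ell$ that vanishes at $\varphi(0)$.

Properness excludes finite poles, so $\gamma(t)$ is polynomial. By (c), $\gamma(0)=0$. Let $t^sV$ be the leading term of $\sum_i\gamma_i(t)b_ic_i^T$. By (a), some $\Phi_k(V)$ is nonzero, and $\varphi_k(\gamma(t))$ then has degree $sd_k$. But $\varphi(\gamma(t))$ is affine in $t$. Hence $s=1$ and $S(\gamma(t))=S+tV$. By (e) and (d), $\mathcal C$ is a coordinate line.

Let $\mathcal U$ be a nonempty Zariski-open set of linear parts on which (a)–(e) hold and $G_0$ has degree $N$. For a linear part in $\mathcal U$, the set $U=\{\gamma:(S(\gamma),b_i,c_i)\in\mathcal U\}$ satisfies (R3).

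**Step 6: conditions (R1) and (R2).**

Condition (R1) is generic by (F). For (R2), write $M=D_M+C_M(zI-A)^{-1}B_M$. The matrices $B_M$ and $C_M$ are free, as are row $0$ and column $0$ of $D_M$.

Fix a generic $A$ and a generic row of $C_M$. As $B_M$ varies, the strictly proper numerators in that row range independently over all polynomials of degree less than $N$. So the entries in a row of $P$ are generically nonzero and pairwise coprime. The same holds for columns.

Finally, $n\ge3$ forces $N\ge2$. At $A=0$ and $D_M=0$, all $2\times2$ minors of $M=C_MB_M/z$ are nonzero for generic $B_M,C_M$. They are therefore generically nonzero. □

## Appendix 2: Proof of Theorem 8

**Step 1: the polynomial $\Psi$.**

We use a dimension count in the manner of Sontag (2002). For a constant $(n+1)\times(n+1)$ matrix $W$, let $F(W,\gamma)$ be the expression (1) with $W$ in place of $M$. Let $\theta=(z_j,W_j)_{j=0}^{2N+1}$ consist of complex frequencies and matrices. It has $K-1$ entries.

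Let $X_\theta$ be the set of $\gamma\in\mathbb C^n$ for which some $\eta\in\mathbb C^n$ satisfies

$$
F(M(z_j),\gamma)=F(W_j,\eta),\qquad j=0,\dots,2N+1,
$$

with all expressions defined. By Chevalley's theorem, these sets form a constructible family. Consider the tuples $(\theta,\gamma^1,\dots,\gamma^K)$ with $\dim X_\theta<n$ and all $\gamma^k\in X_\theta$. They form a constructible set of dimension at most

$$
(K-1)+K(n-1)<Kn .
$$

Let $\Psi$ be a nonzero polynomial that vanishes on its projection to $(\mathbb C^n)^K$.

**Step 2: the competing gains are a reparametrization.**

Let $\tilde\Sigma$ be as in the theorem. Choose distinct frequencies $z_j$ that avoid the eigenvalues of the linearized state matrices of both models at $0,\bar u_1,\dots,\bar u_K$. Put $W_j=\tilde M(z_j)$, padded with zeros if $\tilde n<n$. Then $X_\theta$ contains every $\gamma(\bar u_k)$. As $\Psi$ is nonzero at this tuple, $X_\theta$ is Zariski dense in $\mathbb C^n$.

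Put $h(\gamma)=(G(z_j,\gamma))_{j=0}^{2N+1}$, and let $g$ be $h$ without the component $j=0$. Define $\tilde h$ and $\tilde g$ likewise. Two rational functions of degree at most $N$ that agree at $2N+1$ points are equal. By (R3), $g$ is therefore generically injective, and hence birational onto its image.

The closure $Y$ of the image of $h$ thus has dimension $n$. Since $X_\theta$ is dense, $Y$ lies in the closure $\tilde Y$ of the image of $\tilde h$. The latter is irreducible of dimension at most $\tilde n$. Hence $\tilde n=n$ and $\tilde Y=Y$.

Consequently $\psi=g^{-1}\circ\tilde g$ is a dominant rational self-map of $\mathbb C^n$, and it does not depend on $z_0$. On $Y$, the component $j=0$ is a rational function of the others, so $h\circ\psi=\tilde h$. Only finitely many values of $z_0$ are excluded, and therefore

$$
\tilde G(z,\eta)=G(z,\psi(\eta)).\tag{6}
$$

**Step 3: $\psi$ only permutes and rescales the gains.**

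Take $\eta$ in the dense open set where $\psi$ is defined, has invertible Jacobian, and takes values in $U$. Let $e_j$ be the $j$th unit vector of $\mathbb C^n$. Each gain enters through a rank-one matrix, so

$$
\tilde G(z,\eta+te_j)=\frac{\nu_0(z)+t\nu_1(z)}{\delta_0(z)+t\delta_1(z)}
$$

with polynomials $\nu_0,\nu_1,\delta_0,\delta_1$. This form persists after cancelling common factors in $\mathbb C[z,t]$.

For all but finitely many $t$, the fraction is then reduced as a function of $z$, and by (6) it has degree $N$. Its monic denominator and its numerator are $(\delta_0+t\delta_1,\ \nu_0+t\nu_1)/(l_0+tl_1)$, where $l_0+tl_1$ is the leading coefficient of the denominator. These points lie on a straight line.

So $t\mapsto\psi(\eta+te_j)$ traces a root-locus curve through $\psi(\eta)$. By (R3) it is a coordinate line. Hence each column of the Jacobian of $\psi$ has exactly one entry that is not identically zero. The Jacobian is invertible, so after renumbering, $\psi_i$ depends only on $\eta_i$.

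Now evaluate (6) at $z=\infty$, where $H$ and $\tilde H$ vanish, and differentiate:

$$
\tilde p_i(\infty)\tilde q_i(\infty)=p_i(\infty)q_i(\infty)\,\psi_i'(\eta_i).
$$

By (R1), $\psi_i$ is affine, with a real nonzero slope. The setpoint $0$ gives $G(\cdot,\psi(0))=G(\cdot,0)$, so $\psi(0)=0$ by (R3). After rescaling the blocks, $\tilde G=G$.

**Step 4: principal minors.**

Write $M[T]$ for a principal submatrix and $(-\gamma)^T=\prod_{i\in T}(-\gamma_i)$. The Schur complement formula turns (1) into

$$
G(z,\gamma)=\frac{\sum_{T\subset\{1,\dots,n\}}(-\gamma)^T\det M[T\cup\{0\}]}{\sum_{T\subset\{1,\dots,n\}}(-\gamma)^T\det M[T]} .
$$

Numerator and denominator have degree at most one in each $\gamma_i$. A common factor involving $\gamma_i$ would make $G$ independent of $\gamma_i$, contradicting $p_iq_i\ne0$. So the fraction is reduced in $\mathbb R(z)[\gamma]$, and the same argument applies to $\tilde G=G$. Both denominators equal $1$ at $\gamma=0$. Hence $M$ and $\tilde M$ have the same principal minors.

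We use a theorem of Hartfiel and Loewy (1984) and Loewy (1986); see also Chatterjee *et al.* (2024, Theorem 1.1). A *cut* of a square matrix is a partition of its indices into two sets, each of size at least two, for which both off-diagonal blocks have rank at most one. The theorem states that, over any field, an irreducible matrix without cuts is determined by its principal minors up to diagonal similarity and transposition.

By (R2), $M$ is irreducible and has no cut over $\mathbb R(z)$. This proves (5).

**Step 5: a non-constant $\Lambda$ costs two states.**

Let $n\ge2$. Regularity is preserved by transposition, so we may assume $\tilde M_{kj}=M_{kj}\lambda_j/\lambda_k$, with $\lambda_0=1$. Suppose that some $\lambda_i$ is not constant. Both $p_i\lambda_i$ and $q_i/\lambda_i$ are proper, so by (R1), $\lambda_i(\infty)$ is finite and nonzero. Thus $\lambda_i$ has a finite zero and a finite pole.

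Let $\zeta$ be either of these two points. Let $T$ be the set of indices $j$ for which the order of $\lambda_j$ at $\zeta$ is smallest. It is a nonempty proper subset of $\{0,\dots,n\}$. For $j\in T$ and $k\notin T$, the ratio $\lambda_j/\lambda_k$ has a pole at $\zeta$.

Since $n+1\ge3$, two such positions $(k,j)$ lie in the same row or column. By (R2), one of them has $P_{kj}(\zeta)\ne0$. Hence $a\tilde M$ has a pole at $\zeta$.

On the other hand, $\tilde a\tilde M$ is polynomial. Also $a$ divides $\tilde a$, because $\tilde G_0=G_0$ has degree $N$. So the polynomial $\tilde a/a$ vanishes at both points, and $\tilde N\ge N+2$.

For $\tilde N\le N+1$, the matrix $\Lambda$ is therefore constant. Multiplying both $\tilde v_i$ and $\tilde w_i$ by $\lambda_i$ removes it without changing the gains. □
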